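# Valid Credal Prediction from Random Imprecise Annotation

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive credal set should contain the true conditional label distribution and be no wider than the annotations require. We prove that both goals can be met from one random credal label per input, with no model of the annotators. Suppose the true distribution is given by one of $M$ predictors and lies in the conditional mean of the labels. From $n$ examples, we learn sets that contain it with probability $1-\alpha$ and have mean total-variation diameter at most $\bar d+9\sqrt{\log(2M)/(\alpha n)}$, where $\bar d$ is the average diameter of that conditional mean. The bound does not depend on the number of classes, and both its leading coefficient and its rate are optimal. It holds even though no sample size suffices, in the worst case, to learn a single predictor compatible with the annotations. A version for infinite classes shows that a class is learnable in this sense exactly when it is learnable from ordinary labels. When the labels instead cover the truth with probability $1-\beta$, the optimal coefficient of $\bar d$ is $1/(1-2\beta)$. Finally, order $1/\alpha$ prediction heads are necessary for a constant coefficient and sufficient for coefficient two, while any smaller coefficient can require exponentially many.

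## 1 Introduction

Annotators often supply a set of plausible label distributions rather than a single one. A learner that receives such *credal labels* should pass the unresolved ambiguity on to its predictions. Its sets are trustworthy only if they contain the true distribution, and useful only if they add little ambiguity of their own.

Wang and Chau (2026) formulate this task as epistemic learning from credal supervision and propose a two-head classifier, POCC. They bound the risk of the midpoint of its predictive set, assuming that labels are deterministic and always contain the truth. They leave two questions open. The first is whether the predictive set itself can be given a coverage guarantee. The second is how to treat random labels that are valid only in conditional expectation, or only with some probability.

The direct approach is to estimate the average label at each input. This requires a model of where and how annotators are imprecise, which may be far more complicated than the truth. We show that no such model is needed, and answer both questions. Our contributions are as follows.

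- **Coverage at the width of the annotations.** We give a learner that covers the true distribution with sets as narrow, on average, as the mean label, up to a statistical term that depends only on the model class (Theorem 2, Corollary 3). Epistemic and ordinary learnability therefore coincide (Corollary 5).

- **Optimality under both models of random supervision.** We prove a matching lower bound (Theorem 4) and determine the cost of labels that cover the truth only with probability $1-\beta$ (Theorem 6).

- **The number of heads required.** Two heads from the model class can lose a factor of order $1/\alpha$ in width, whatever loss trains them. Order $1/\alpha$ heads lose only a factor of two, and improving on two can require exponentially many (Theorem 7).

## 2 Background

**Credal Sets.** Let $\Delta$ be the probability simplex on $K$ classes, with total-variation norm $\|v\|=\frac12\|v\|_1$. A credal set $C$ is a non-empty compact convex subset of $\Delta$. Its diameter $D(C)=\max_{p,q\in C}\|p-q\|$ equals the maximum mean imprecision of Chau et al. (2025), which POCC uses as its uncertainty score. We write $\sigma_C(v)=\max_{q\in C}\langle v,q\rangle$ for its support function and $C^{+r}=\{q\in\Delta:\operatorname{dist}(q,C)\le r\}$ for its enlargement. The true conditional distribution is $p_0:\mathcal X\to\Delta$, and $\mathcal F$ is a class of predictors $\mathcal X\to\Delta$.

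**Learning from Imprecise Annotations.** Like Wang and Chau (2026), Pukdee et al. (2025) bound the error of a point predictor when every label contains the target. Liu et al. (2025) construct prediction sets for interval-censored outcomes. Their sets cover the outcome rather than its distribution, and their efficiency rests on estimating the conditional law of the intervals.

**Covering the True Distribution.** Without a model class, single labels cannot give narrow sets that cover $p_0(X)$ (Barber, 2020). Javanmardi et al. (2024) obtain coverage by observing $p_0$ itself, exactly or with bounded noise, while Ahdritz et al. (2024) use repeated labels. We use a model class for $p_0$ and one label per input. Appendix A discusses further related work and the sources of our techniques.

## 3 Learning from Random Credal Supervision

The learner observes $n$ independent copies of $(X,Q)$, where $Q$ is a random credal set. The *mean label* $\bar Q(x)$ is the conditional Aumann expectation, that is, the set of all means $\mathbb E[q\mid X=x]$ of random points $q\in Q$. It is a credal set satisfying
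$$\sigma_{\bar Q(x)}(v)=\mathbb E[\sigma_Q(v)\mid X=x] \tag{1}$$
(Molchanov, 2005). We measure annotation imprecision by
$$\bar d:=\mathbb E\,D(\bar Q(X))\le \mathbb E\,D(Q).$$

**Definition (Compatibility).** The supervision is *compatible* if $p_0(X)\in\bar Q(X)$ almost surely.

Labels that always contain $p_0(X)$ are compatible. So are labels that contain an unbiased estimate of it, such as the distributions supported on a candidate set that includes the realised class. In particular, the labels that Wang and Chau build from annotator frequencies are compatible whenever each vote has conditional law $p_0(X)$. Those labels need not contain $p_0(X)$: with one annotator, they are point masses.

**Definition (Validity and Width).** A learner $\hat C$ is *$\alpha$-valid* for $\mathcal F$ if $\mathbb P(p_0(X)\in\hat C(X))\ge1-\alpha$ for every $p_0\in\mathcal F$ and every compatible law of $(X,Q)$. Its *width* is $\mathbb E\,D(\hat C(X))$. Both quantities average over the sample, the learner's randomness and a fresh input.

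One might try to estimate $\bar Q$, or at least one of its members. Neither is possible.

**Proposition 1 (Compatible Points Cannot Be Learned).** For $K=2$ there is a class of two constant predictors with the following property. For every $n$ and every learner of a point predictor $\hat p$, some compatible law with $p_0\in\mathcal F$ gives
$$\mathbb E\operatorname{dist}(\hat p(X),\bar Q(X))\ge1/13.$$

The same bound follows for the Hausdorff error of any estimate of $\bar Q$, by selecting a point from the estimate.

### 3.1 Measures of Size

Our learner controls several measures of size at once. A *size functional* is a measurable function $W(x,C)$ of an input and a non-empty compact convex set $C\subset\mathbb R^K$, bounded on credal sets. As a function of $C$, it must be monotone under inclusion, convex under Minkowski averaging, and 2-Lipschitz in Hausdorff distance.

Examples are $D(C)$, its tail $(D(C)-s)_+$, and their restrictions to groups of inputs. Another is $\sigma_C(\pm\ell(x))$ for a loss vector $\ell(x)\in[0,1]^K$, which describes the two endpoints of a decision rule's credal risk profile.

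### 3.2 The Learner

Fix candidates $f_1,\dots,f_M$ and size functionals $W_1,\dots,W_L$. Put $T=n+1$ and $\kappa=\frac14\min\{1,\sqrt{\log(2L)/T}\}$. The learner keeps a weight $w_j$ for each candidate and a weight $u_l$ for each functional, initially $1/(2M)$ and $1/(2L)$. It processes the examples one at a time.

**Prediction Step.** At input $x$, set $a_j=f_j(x)$ and $\Phi_l(y)=W_l(x,\operatorname{conv}\{y_1,\dots,y_M\})$. Solve the convex programme
$$\min_{y\in\Delta^M}\ \frac14\sum_j w_j\|a_j-y_j\|^2+\kappa\sum_l u_l\Phi_l(y). \tag{2}$$
The first term keeps each $y_j$ near its candidate, and the second shrinks their convex hull. At a minimiser $y$, there are subgradients $v_j\in\partial(\frac12\|\cdot\|^2)(a_j-y_j)$ and $g_l\in\partial\Phi_l(y)$ such that
$$\frac12\sum_j w_j\langle v_j,z_j-y_j\rangle+\kappa\sum_l u_l\langle g_l,y-z\rangle\le0\qquad\text{for all }z\in\Delta^M. \tag{3}$$
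This is the optimality condition for a sum of finite convex functions over a convex set (Rockafellar, 1970, Theorems 23.8 and 27.4).

**Update Step.** On seeing $Q$, choose $z_j\in\arg\max_{q\in Q}\langle v_j,q\rangle$ for each $j$. Set
$$r_j=\tfrac12\langle v_j,z_j-y_j\rangle,\quad s_l=\kappa\langle g_l,y-z\rangle,\quad w_j\leftarrow w_j(1+r_j),\quad u_l\leftarrow u_l(1+s_l). \tag{4}$$
A candidate gains weight when the label extends beyond $y_j$ in its direction. A functional gains weight when the prediction was too large. By (3), the total weight never increases, so neither kind of error can persist.

**Final Predictor.** Let $y_t(x)$ solve (2) at $x$ with the weights obtained after $t-1$ examples. Return
$$\hat f_j(x)=\frac1T\sum_{t=1}^T y_{t,j}(x),\qquad \hat C(x)=\operatorname{conv}\{\hat f_1(x),\dots,\hat f_M(x)\}. \tag{5}$$
For $W=D$, problem (2) is a convex quadratic programme of size $O(M^2K)$. Labels enter only through linear optimisation.

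**Choice of Candidates.** For a finite class, the candidates are all of $\mathcal F$ and we put $\epsilon=0$. In general, say that $\mathcal F$ has *$\epsilon$-covers of size $M$* if, for any $x_1,\dots,x_T$, there are $f_1,\dots,f_M\in\mathcal F$ with
$$\min_j\frac1T\sum_t\|f(x_t)-f_j(x_t)\|^2\le\epsilon^2\qquad\text{for every }f\in\mathcal F.$$
For countable $\mathcal F$, we cover the training inputs together with the test input, using the first such tuple in a fixed enumeration of $\mathcal F^M$. This choice does not depend on the order of the inputs.

## 4 Learning Guarantees under Random Credal Supervision

Write $\operatorname{rms}Z=(\mathbb EZ^2)^{1/2}$. The main theorem makes no assumption on the law of the annotations.

**Theorem 2 (Coverage at the Size of the Annotations).** Let $\mathcal F$ be countable with $\epsilon$-covers of size $M$. For every $K$ and every law of $(X,Q)$, the predictor (5) satisfies
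$$\mathbb E\,W_l(X,\hat C(X))\le\mathbb E\,W_l(X,\bar Q(X))+5\sqrt{\frac{\log(2L)}{n+1}},\qquad l=1,\dots,L. \tag{6}$$
Moreover, for every measurable $p:\mathcal X\to\Delta$,
$$\begin{aligned}\operatorname{rms}\operatorname{dist}(p(X),\hat C(X))\le{}&2\operatorname{rms}\operatorname{dist}(p(X),\bar Q(X))+3\inf_{f\in\mathcal F}\operatorname{rms}\|p(X)-f(X)\|\\&+3\epsilon+2\sqrt{\frac{\log(2M)}{n+1}}.\end{aligned} \tag{7}$$

The first term in (7) measures incompatibility of the supervision, and the second measures misspecification of the class. The remaining terms depend only on $\mathcal F$ and $n$. In particular, the complexity of $x\mapsto\bar Q(x)$ plays no role. The proof is in Appendix B.3.

**Corollary 3 (Valid Credal Prediction).** Let $|\mathcal F|=M$, $L=1$, $W_1=D$ and $r=2\sqrt{\log(2M)/(\alpha n)}$. Then $\hat C^{+r}$ is $\alpha$-valid and has width at most
$$\bar d+9\sqrt{\frac{\log(2M)}{\alpha n}}.$$

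The same enlargement works for infinite classes. For example, take $K=2$ and a countable dense subset of an $s$-Hölder ball on $[0,1]^d$, for which $\log M=O(\epsilon^{-d/s})$. The excess width is then $O(\alpha^{-1/2}n^{-s/(2s+d)})$. This is the rate of ordinary nonparametric regression (Stone, 1982), although $\bar Q$ may be nowhere continuous.

**Optimality.** The lower bound already holds for labels of the form $\{q:q_k\ge1-\rho\}$ used by Wang and Chau.

**Theorem 4 (Lower Bound).** There is a universal $c>0$ such that the following holds. Let $K=2$, $\alpha\le1/20$, $M\ge(6/\alpha)^3$, $\rho\in[0,1/2)$ and $n\ge1$. There is a class of at most $M$ predictors for which every $\alpha$-valid learner has, under some compatible law with $\bar d=\rho$, width at least
$$(1-2\alpha)\bar d+c\min\Big\{1,\sqrt{\frac{\log M}{\alpha n}}\Big\}.$$

Thus no coefficient of $\bar d$ below one works for all $\alpha$, and the statistical term has the right order in $M$, $n$ and $\alpha$.

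**Which Classes Are Learnable.** Call $\mathcal F$ *learnable* if, for each $\zeta>0$, some sample size of hard labels $Y\sim p_0(X)$ allows expected total-variation error at most $\zeta$, uniformly over input laws and $p_0\in\mathcal F$. Call it *epistemically learnable* if, for all $\alpha,\zeta>0$, some sample size allows an $\alpha$-valid learner of width at most $\bar d+\zeta$ under every compatible law with $p_0\in\mathcal F$.

**Corollary 5 (Equivalence).** A class is epistemically learnable if and only if it is learnable.

**Probabilistic Coverage.** Annotators may instead report confidence regions, so that
$$\mathbb P(p_0(X)\in Q\mid X)\ge1-\beta. \tag{8}$$
Such labels need not be compatible. Their error rate can nevertheless be reduced from $\beta$ to any $\alpha$, at a multiplicative cost in width.

**Theorem 6 (The Cost of Unreliable Labels).** Let $|\mathcal F|=M$, and suppose $\gamma:=2\sqrt{\log(2M)/(\alpha n)}<\frac12-\beta$. There is a learner that, whenever $p_0\in\mathcal F$ and (8) holds, covers $p_0(X)$ with probability at least $1-\alpha$ and has width at most
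$$\frac{\bar d+5/\sqrt n}{1-2\beta-2\gamma}.$$
Conversely, for each $\beta\le1/2$ there are a class of two predictors and a law satisfying (8) with $\bar d=1-2\beta$, under which every learner with this coverage guarantee has width at least $1-2\alpha$.

Hence $1/(1-2\beta)$ is the smallest coefficient that works for all $\alpha$, and no finite coefficient works at $\beta=1/2$.

## 5 The Number of Heads

The predictor (5) evaluates every candidate, whereas POCC evaluates two. An *$H$-head learner* uses the sample, and possibly randomness, to select $h_1,\dots,h_H\in\mathcal F$ and a measurable map $\Psi$ from $\Delta^H$ to credal sets. It then predicts $\Psi(h_1(x),\dots,h_H(x))$. POCC with heads in $\mathcal F$ is the case where $H=2$ and $\Psi$ is the convex hull. The definition permits any training loss and any recalibration of the head outputs.

**Theorem 7 (A Threshold at Coefficient Two).**

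(a) For every $K$ and every class of size $M$, there is an $\alpha$-valid learner with $\lceil5/\alpha\rceil$ heads and width at most $2\bar d+c'\sqrt{\log(2M/\alpha)/(\alpha n)}$, where $c'$ is universal.

(b) Let $K=2$ and $\alpha H\le1/16$. There are a class of size $2H$ and a law with $\bar d=8\alpha H$ under which every $\alpha$-valid $H$-head learner has width at least $3/16$.

(c) Let $\tau\in(0,1/2)$ and $2H\le\exp(\tau^2\lfloor K/2\rfloor)$. There are a class of size $2H$ and a law with $\bar d\le\frac12+\tau$ under which every $\alpha$-valid $H$-head learner has width at least $1-4\alpha$.

Parts (b) and (c) hold for every $n$, with deterministic labels that always contain the truth. On the same examples, Corollary 3 gives width $\bar d+o(1)$ as $n\to\infty$. The loss is therefore caused by the number of heads.

## 6 Conclusion and Future Work

Valid credal prediction at the width of the annotations is possible for exactly those classes that can be learned from ordinary labels. It needs neither repeated annotation nor a model of the annotators. Proposition 1 gives a statistical reason to predict sets: a valid, narrow set can be learned in situations where a compatible point cannot.

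**Limitations and Future Work.** Coverage is marginal over the sample and the test input. Choosing the enlargement radius requires the first two terms of (7) to vanish or to have known bounds. Optimality is in the worst case, and a particular class may permit narrower sets. The head lower bounds concern heads drawn from $\mathcal F$. Our running time is polynomial in $M$, which is usually exponential in the number of parameters, and we report no experiments. Efficient versions for neural networks remain open.

## Appendix A: Related Work

The closest earlier guarantee we know is PQ learning (Goldwasser et al., 2020; see also Kalai and Kanade, 2021). When the truth is a deterministic binary classifier and each label is either exact or vacuous, PQ learning gives low error while abstaining little more often than the annotators. It uses a number of classifiers inversely proportional to the error, which anticipates Theorem 7(a) in that case. Our results allow probabilistic truths, any number of classes, labels of any convex shape, and labels that exclude the truth.

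Aumann expectations are a standard description of partially identified models (Beresteanu et al., 2011). Ji et al. (2023) obtain valid bounds on partially identified population averages without a correct nuisance model. Our target is the conditional distribution at a new input, and our width guarantee also needs no such model.

The potential argument follows Blackwell (1956) and Lee et al. (2022), with the multiplicative update of Cesa-Bianchi et al. (2007). The idea that passing a few tests can replace learning a complicated function comes from multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Covering the inputs before an online run is a device from transductive learning (Kakade and Kalai, 2005). Corollary 5 uses the enumeration of labellings of Hopkins et al. (2022).

## Appendix B: Proofs

### B.1 Setup and Standing Assumptions

The input space is standard Borel, and logarithms are natural. Minimisers, subgradients and support points are chosen by fixed measurable rules. Such rules exist because the sets of choices are non-empty and compact, with measurable graphs. For $K=2$ we identify $\Delta$ with $[0,1]$, so that total variation is the absolute difference.

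### B.2 Proof of Proposition 1

Let $\mathcal F=\{1/3,2/3\}$ and let $X$ be uniform on $N$ points. Choose $p_0$ uniformly from $\mathcal F$, and give each input an independent fair hidden bit. The possible labels are $\{0\}$, $\{1\}$ and $[0,1]$.

If $p_0=2/3$, give these labels probabilities $(\frac13,\frac23,0)$ at inputs with bit zero and $(\frac13,0,\frac23)$ at inputs with bit one. The mean labels are $\{2/3\}$ and $[0,2/3]$. If $p_0=1/3$, reflect the construction about $1/2$. Every resulting law is compatible.

Condition on the $n+1$ inputs being distinct. Averaged over the bits, the training labels are independent and uniform under both values of $p_0$. The test bit is fair and independent of them, and when it is zero we have $\bar Q(X)=\{p_0\}$. The conditional expected error is therefore at least
$$\tfrac14\,\mathbb E\big[\,|\hat p(X)-\tfrac13|+|\hat p(X)-\tfrac23|\,\big]\ge\tfrac1{12}.$$
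For large $N$, the conditioning event has probability at least $12/13$. Some choice of $p_0$ and bits then has error at least $1/13$. ∎

### B.3 Proof of Theorem 2

We first analyse the online steps in a form that also serves Theorem 6.

**Lemma 8.** Let $B$ be a compact convex set of diameter at most one in a finite-dimensional normed space $V$. For each $t\le T$, fix $a_t\in B^M$ and convex functions $\Phi_{t,1},\dots,\Phi_{t,L}$ on $V^M$ that are 2-Lipschitz for the norm $\max_j\|y_j\|$. Let $(Q_{t,j})_{j\le M}$ be tuples of random non-empty compact convex subsets of $B$, independent across $t$, with means $\bar Q_{t,j}$. Run (2)–(4) with $B$ in place of $\Delta$, choosing $z_{t,j}$ from $Q_{t,j}$. Define
$$e_{t,j}=\|a_{t,j}-y_{t,j}\|,\qquad \nu_{t,j}=\operatorname{dist}(a_{t,j},\bar Q_{t,j}),\qquad b_{t,l}=\max_{z\in\prod_j\bar Q_{t,j}}\Phi_{t,l}(z).$$
Then, for all $j$ and $l$,
$$\Big(\frac1T\sum_t\mathbb Ee_{t,j}^2\Big)^{1/2}\le2\Big(\frac1T\sum_t\nu_{t,j}^2\Big)^{1/2}+2\sqrt{\frac{\log(2M)}T}, \tag{9}$$
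$$\frac1T\sum_t\big(\mathbb E\,\Phi_{t,l}(y_t)-b_{t,l}\big)\le5\sqrt{\frac{\log(2L)}T}. \tag{10}$$

*Proof.* ***Step 1: the weights stay bounded.*** A subgradient of $\frac12\|\cdot\|^2$ at $a_{t,j}-y_{t,j}$ satisfies
$$\langle v_{t,j},a_{t,j}-y_{t,j}\rangle=e_{t,j}^2,\qquad\|v_{t,j}\|_*=e_{t,j},$$
where $\|\cdot\|_*$ is the dual norm. Hence $|r_{t,j}|\le e_{t,j}/2\le1/2$. The Lipschitz condition gives $|s_{t,l}|\le2\kappa\le1/2$. All weights therefore stay positive, and by (3) their sum stays at most one. Comparing final and initial weights gives
$$\prod_t(1+r_{t,j})\le2M,\qquad\prod_t(1+s_{t,l})\le2L. \tag{11}$$
Since $\log(1+r)\ge r-r^2$ for $r\ge-1/2$,
$$\sum_t(r_{t,j}-r_{t,j}^2)\le\log(2M),\qquad\sum_t(s_{t,l}-s_{t,l}^2)\le\log(2L). \tag{12}$$

***Step 2: coverage.*** Let $\mathbb E_t$ condition on the earlier rounds, which determine $y_t$ and the subgradients. By (1), and by evaluating $v_{t,j}$ at the point of $\bar Q_{t,j}$ nearest to $a_{t,j}$,
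$$2\,\mathbb E_t r_{t,j}=\sigma_{\bar Q_{t,j}}(v_{t,j})-\langle v_{t,j},y_{t,j}\rangle\ge e_{t,j}^2-e_{t,j}\nu_{t,j}. \tag{13}$$
Put $\mathcal E^2=T^{-1}\sum_t\mathbb Ee_{t,j}^2$ and $\nu^2=T^{-1}\sum_t\nu_{t,j}^2$. Take expectations in (12), and use (13), $r_{t,j}^2\le e_{t,j}^2/4$ and Cauchy–Schwarz. This yields
$$\mathcal E^2\le2\mathcal E\nu+4\log(2M)/T,$$
which implies (9).

***Step 3: size.*** Because $z_{t,j}\in Q_{t,j}$, we have $\mathbb E_tz_{t,j}\in\bar Q_{t,j}$. The subgradient inequality gives
$$\mathbb E_ts_{t,l}=\kappa\langle g_{t,l},y_t-\mathbb E_tz_t\rangle\ge\kappa\big(\Phi_{t,l}(y_t)-\Phi_{t,l}(\mathbb E_tz_t)\big)\ge\kappa\big(\Phi_{t,l}(y_t)-b_{t,l}\big).$$
By (12), the left side of (10) is at most $\log(2L)/(\kappa T)+4\kappa$. This equals the right side when $\log(2L)\le T$. Otherwise (10) is immediate, since its left side is at most two. ∎

*Proof of Theorem 2.* ***Step 1: a reference run.*** Run the learner on $T$ independent examples, with candidates covering all $T$ inputs. Conditionally on the inputs, Lemma 8 applies with $B=\Delta$ and $Q_{t,j}=Q_t$.

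To check its hypotheses, note that
$$\operatorname{conv}\{\lambda y_j+(1-\lambda)y_j'\}_j\subseteq\lambda\operatorname{conv}\{y_j\}_j+(1-\lambda)\operatorname{conv}\{y_j'\}_j,$$
so monotonicity and convexity of $W_l$ make $\Phi_{t,l}$ convex. The Hausdorff distance between $\operatorname{conv}\{y_j\}_j$ and $\operatorname{conv}\{y'_j\}_j$ is at most $\max_j\|y_j-y_j'\|$, so $\Phi_{t,l}$ is 2-Lipschitz. Monotonicity also gives $b_{t,l}\le W_l(X_t,\bar Q(X_t))$.

***Step 2: exchangeability.*** Insert the test input $X$ at position $t$ of the training inputs. The resulting input sequence and its first $t-1$ labels have the same joint law as in the reference run. The candidates do not depend on the position of insertion. Thus $(X,y_t(X))$ has the law of $(X_t,y_t)$, jointly with any symmetric function of the inputs. Jensen's inequality in (5), followed by (10), proves (6).

***Step 3: approximation.*** Fix $f\in\mathcal F$. Let $J$ index the first candidate within empirical distance $\epsilon$ of $f$, so that $J$ is a symmetric function of the inputs. By exchangeability, $\operatorname{rms}\|f(X)-f_J(X)\|\le\epsilon$. Hence
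$$\operatorname{rms}\|p(X)-f_J(X)\|\le A:=\operatorname{rms}\|p(X)-f(X)\|+\epsilon.$$
Apply (9) to the index $J$ conditionally on the inputs, and take root mean squares. With Step 2 and Jensen's inequality,
$$\operatorname{rms}\|f_J(X)-\hat f_J(X)\|\le2\big(A+\operatorname{rms}\operatorname{dist}(p(X),\bar Q(X))\big)+2\sqrt{\log(2M)/T}.$$
Since $\hat f_J(X)\in\hat C(X)$, adding the last two displays and taking the infimum over $f$ proves (7). ∎

### B.4 Proofs of Corollaries 3 and 5

For Corollary 3, inequality (7) gives $\mathbb E\operatorname{dist}(p_0(X),\hat C(X))^2\le\alpha r^2$. Markov's inequality proves validity. Enlargement adds at most $2r$ to the diameter, so (6) bounds the width by $\bar d+5\sqrt{(\log2)/n}+2r$, which is at most the stated bound.

For Corollary 5, first suppose that $\mathcal F$ is epistemically learnable. Hard labels are compatible and have $\bar d=0$. Any point of the predicted set then has expected error at most $\alpha+\zeta$.

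Conversely, take an ordinary learner that has expected error at most $\eta^2$ from $m$ examples. Its mean squared error is also at most $\eta^2$. Draw its internal randomness once, and run it on $m$ training inputs with all $K^m$ labellings. The resulting finite class $\mathcal G$ contains the output for any realisation of hard labels, so
$$\mathbb E\min_{g\in\mathcal G}\mathbb E_X\|g(X)-p_0(X)\|^2\le\eta^2.$$
Apply Theorem 2 to $\mathcal G$ on $n$ fresh examples. The root mean square distance from $p_0(X)$ to the prediction is at most $R=3\eta+2\sqrt{\log(2K^m)/n}$. Enlarging by $R/\sqrt\alpha$ gives validity and width at most $\bar d+5/\sqrt n+2R/\sqrt\alpha$. Choose $\eta$ small and then $n$ large. ∎

### B.5 Proof of Theorem 4

***Step 1: construction.*** Put
$$m=\lfloor M/2\rfloor,\qquad a=4\alpha,\qquad r=\min\Big\{\frac12,\sqrt{\frac{\log m}{192\,\alpha n}}\Big\}.$$
Let $X\in\{0,1\}^m$ have independent $\operatorname{Bernoulli}(a)$ coordinates $X^1,\dots,X^m$. Under $P_j$, draw $Y\sim\operatorname{Bernoulli}(\frac12+rX^j)$ and report $Q=(1-\rho)Y+[0,\rho]$. The mean label has endpoints
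$$f_j^-(x)=(1-\rho)(\tfrac12+rx^j),\qquad f_j^+(x)=f_j^-(x)+\rho.$$
Take $\mathcal F=\{f_j^\pm:j\le m\}$. The law $P_j$ has $\bar d=\rho$ and is compatible with both $f_j^-$ and $f_j^+$.

Draw $J$ uniformly and draw the sample $S$ from $P_J$. Set $c_-=(1-\rho)/2$, $c_+=(1-\rho)(\frac12+r)+\rho$ and $A=\{x:c_+\in\hat C(x)\}$. Validity for the two endpoints gives
$$\mathbb P(X\in A\mid X^J=1)\ge\tfrac34,\qquad\mathbb P(c_-\notin\hat C(X))\le\alpha+a\le\tfrac14,\qquad\mathbb P(D(\hat C(X))\ge\rho)\ge1-2\alpha. \tag{14}$$

***Step 2: a set favours few coordinates.*** The variables $(X^j-a)/\sqrt{a(1-a)}$ are orthonormal and centred. For fixed $A$, Bessel's inequality gives
$$\frac a{1-a}\sum_j\big(P_X(A\mid X^j=1)-P_X(A)\big)^2\le\operatorname{Var}(\mathbf 1_A)\le\frac14.$$
Hence the list $\Lambda=\{j:P_X(A\mid X^j=1)>P_X(A)+\frac18\}$ has at most $\ell:=4/\alpha$ elements.

***Step 3: the list usually misses $J$.*** Comparing each $P_j$ with the law in which $Y$ is a fair coin gives $I(J;S)\le4nar^2\le\frac1{12}\log m$. Our assumptions imply $m\ge\ell^3$ and $\ell\ge80$. Fano's inequality for lists therefore yields
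$$\mathbb P(J\in\Lambda)\le\frac{I(J;S)+\log2}{\log(m/\ell)}\le\frac18+\frac18.$$
The first inequality in (14) now gives $\mathbb P(X\in A)\ge\frac34-\frac18-\frac14=\frac38$. By the second, $\hat C(X)$ contains both $c_-$ and $c_+$ with probability at least $1/8$. Since $c_+-c_-\ge\rho+r/2$, the third gives
$$\mathbb E\,D(\hat C(X))\ge(1-2\alpha)\rho+r/16.$$
This bound holds on average over $J$, and hence under some $P_j$. Finally, $\log m\ge\frac12\log M$. ∎

### B.6 Proof of Theorem 6

***Step 1: forecasting membership.*** Apply Lemma 8 with $B=[0,1]$, $L=1$ and, at input $x$,
$$a_j=1-\beta,\qquad Q_j=\big[0,\mathbf 1\{f_j(x)\in Q\}\big],\qquad\Phi_x(y)=\max_{j,k}\|f_j(x)-f_k(x)\|\,(y_j+y_k-1).$$
The function $\Phi_x$ is convex and 2-Lipschitz, and taking $j=k$ shows that it is non-negative. The mean of $Q_j$ is $[0,\pi_j]$, where $\pi_j=\mathbb P(f_j(x)\in Q\mid X=x)$. If $p_0=f_J$, then (8) gives $\nu_{t,J}=0$.

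***Step 2: the benchmark.*** Fix $j$ and $k$. Choose $q,q'\in Q$ equal to $f_j(x)$ and $f_k(x)$ when both lie in $Q$, and equal to each other otherwise. The first case has conditional probability at least $\pi_j+\pi_k-1$. The conditional means of $q$ and $q'$ lie in $\bar Q(x)$, so
$$\|f_j(x)-f_k(x)\|\,(\pi_j+\pi_k-1)\le D(\bar Q(x)).$$
Hence $b_{t,1}\le D(\bar Q(X_t))$.

***Step 3: thresholding.*** Let $\hat y(x)=T^{-1}\sum_ty_t(x)$. As in Appendix B.3, exchangeability and Jensen's inequality give
$$\mathbb E(1-\beta-\hat y_J(X))^2\le\alpha\gamma^2,\qquad\mathbb E\,\Phi_X(\hat y(X))\le\bar d+5/\sqrt n.$$
Predict $\operatorname{conv}\{f_j(x):\hat y_j(x)\ge1-\beta-\gamma\}$, or any singleton if no index qualifies. The first bound gives coverage by Markov's inequality. The diameter of the prediction is at most $\Phi_x(\hat y(x))/(1-2\beta-2\gamma)$, so the second bound gives the width.

***Step 4: the converse.*** Take a single input and $\mathcal F=\{0,1\}$. Report $\{0\}$, $\{1\}$ and $[0,1]$ with probabilities $\beta$, $\beta$ and $1-2\beta$. Then $\bar d=1-2\beta$, and both truths satisfy (8) under this one law. The prediction must contain both with probability at least $1-2\alpha$. ∎

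### B.7 Proof of Theorem 7

**Part (a).** Split the sample into three parts of size $m=\lfloor n/3\rfloor$. Put $H=\lceil5/\alpha\rceil$, $\delta=\alpha/6$ and $s=12\log(2M/\delta)/m$. If $m=0$ or $s>\alpha$, predicting $\Delta$ proves the claim for a large enough $c'$. Assume otherwise.

***Step 1: a high-probability bound.*** Run the learner on the first part with $T=m$ and the single functional $D$, and let $\tilde C$ be the predictor (5). By (6), $\mathbb E\,D(\tilde C(X))\le\bar d+5/\sqrt m$. With $p_0=f_J$, define
$$R_f=\mathbb E_X\operatorname{dist}(f(X),\tilde C(X))^2,\qquad V_t=\mathbb E_X\|p_0(X)-y_{t,J}(X)\|^2.$$
Jensen's inequality gives $R_{p_0}\le m^{-1}\sum_tV_t$.

For $r\ge-1/2$ we have $(1+r)^{-1/2}\le1-r/2+\frac23r^2$. Indeed, the first-order Taylor remainder divided by $r^2$ is decreasing in $r$ and equals $4\sqrt2-5<2/3$ at $r=-1/2$. Apply (13) with $\nu_{t,J}=0$, use $r_{t,J}^2\le e_{t,J}^2/4$, and average over $X_t$ to obtain
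$$\mathbb E\big[(1+r_{t,J})^{-1/2}\mid\text{first }t-1\text{ examples}\big]\le1-\frac{V_t}4+\frac{V_t}6\le e^{-V_t/12}.$$
Iterating and using (11) gives $\mathbb E\exp(\sum_tV_t/12)\le\sqrt{2M}$. By Markov's inequality, $\mathbb P(R_{p_0}>s)\le\delta$.

***Step 2: filtering the class.*** Let $\hat R_f$ be the empirical version of $R_f$ on the second part, and put $\mathcal G=\{f:\hat R_f\le2s\}$. Conditionally on the first part, multiplicative Chernoff bounds give
$$\mathbb P(f\notin\mathcal G)\le e^{-ms/3}\le\delta\quad\text{if }R_f\le s,\qquad\mathbb P(f\in\mathcal G)\le e^{-mR_f/8}\quad\text{if }R_f\ge4s.$$
Thus $\mathbb P(p_0\notin\mathcal G)\le2\delta$. Taking an empty maximum to be zero, we also have
$$\mathbb E\max_{f\in\mathcal G}R_f\le4s+\int_{4s}^\infty Me^{-mu/8}\,du\le5s. \tag{15}$$
If $\mathcal G$ is empty, predict a fixed singleton.

***Step 3: selecting heads.*** Fix $h_1\in\mathcal G$. Let $\Psi$ return the ball in $\Delta$ with centre $h_1(x)$ and radius $\max_i\|h_i(x)-h_1(x)\|$.

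Process the inputs of the third part with weights on $\mathcal G$, all initially one. In round $t$, let $\pi_t$ be the normalised weights. Let $\xi_t(f,x)$ be the probability that the ball misses $f(x)$ when $h_2,\dots,h_H$ are drawn independently from $\pi_t$. Multiply the weight of $f$ by $1+\xi_t(f,X_t)$.

If $f$ is also drawn from $\pi_t$, a miss means that its distance from $h_1(x)$ is strictly the largest of $H$ exchangeable distances. Hence $\mathbb E_{f\sim\pi_t}\xi_t(f,x)\le1/H$, and the final total weight is at most $Me^{m/H}$. Since $1+\xi\ge2^\xi$ on $[0,1]$, every $f\in\mathcal G$ satisfies
$$\frac1m\sum_t\xi_t(f,X_t)\le\frac{(\log M)/m+1/H}{\log2}\le\frac{\alpha/12+\alpha/5}{\log 2}\le\frac{2\alpha}3.$$
Choose $t$ uniformly and draw the remaining heads from $\pi_t$. The input $X_t$ is independent of $\mathcal G$ and $\pi_t$, so the miscoverage at a fresh input is at most $2\delta+2\alpha/3=\alpha$.

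***Step 4: width.*** The radius is at most $D(\tilde C(x))+2\max_i\operatorname{dist}(h_i(x),\tilde C(x))$. By (15), the maximum has expectation at most $(\mathbb E\sum_iR_{h_i})^{1/2}\le\sqrt{5Hs}$. The width is therefore at most $2\bar d+10/\sqrt m+4\sqrt{5Hs}$, which has the stated form.

**Part (b).** Let $\mathcal X=\{0,1,\dots,2H\}$, and give each non-zero input probability $4\alpha$. Then $\mathbb P(X=0)\ge1/2$. Put $f_j(x)=\mathbf 1\{x=j\}$ for $1\le j\le2H$. Use the label $\{0\}$ at input zero and $[0,1]$ elsewhere, so that $\bar d=8\alpha H$.

The sample has the same law under every truth, so we may average over a uniform index $J$ independent of the learner. Let $C_0=\Psi(0,\dots,0)$. Given the learner's output, $f_J$ is not a head with probability at least $1/2$, and in that case the prediction at input $J$ is $C_0$. Validity therefore implies
$$\alpha\ge\tfrac12\cdot4\alpha\cdot\mathbb P(1\notin C_0).$$
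The prediction at input zero is also $C_0$, so $\mathbb P(0\notin C_0)\le2\alpha\le1/8$. Hence $C_0=[0,1]$ with probability at least $3/8$, and input zero alone contributes width at least $3/16$.

**Part (c).** Put $k=\lfloor K/2\rfloor$ and $M=2H$. Draw $M$ independent uniform words $c_j\in\{0,1\}^k$. By Hoeffding's inequality, the probability that some pair has relative Hamming distance outside $[\frac12-\tau,\frac12+\tau]$ is less than $M^2e^{-2\tau^2k}\le1$. Fix words for which no pair does.

Index $2k$ of the classes by $\{1,\dots,k\}\times\{0,1\}$. For $b\in\{0,1\}$, let $q_{j,b}$ be uniform on $\{(i,c_{j,i}\oplus b):i\le k\}$. Then
$$\|q_{j,0}-q_{j,1}\|=1,\qquad\|q_{j,b}-q_{j',b'}\|\le\tfrac12+\tau\quad\text{for }j\ne j'.$$
Let $X$ be uniform on $\{0,1\}^M$, put $f_j(x)=q_{j,x^j}$, and use the label $Q(x)=\operatorname{conv}\{f_1(x),\dots,f_M(x)\}$. Thus $\bar d\le\frac12+\tau$, and the sample again has the same law under every truth.

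Average over an independent uniform $J$. When $f_J$ is not a head, the bit $X^J$ is fair and independent of the prediction. A prediction of diameter below one cannot contain both $q_{J,0}$ and $q_{J,1}$, so it then misses $f_J(X)$ with probability at least $1/2$. At least half of the candidates are not heads, which gives
$$\alpha\ge\tfrac14\,\mathbb P\big(D(\hat C(X))<1\big).$$
The width is therefore at least $1-4\alpha$. ∎
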